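\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gm}{\mathbb{G}_{\mathrm m}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fP}{\mathfrak{P}}
\newcommand{\PGL}{\mathrm{PGL}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ddiv}{div}
\DeclareMathOperator{\Fr}{Fr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
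\numberwithin{equation}{section}

\begin{document}
\title[The length of FFT towers]{The length of bounded-radix FFT towers over arbitrary finite fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The multiplicative, additive and elliptic curve Fast Fourier Transforms (FFT) over $\F_q$ all recurse along a tower of rational function fields with steps of small degree and a completely split place. Li and Xing obtained such towers of length about $q$ when $q-1$, $q$ or $q+1$ is smooth. We determine how far this list can be extended for towers of bounded radix. We construct towers covering more than half of $\F_q$ in two further cases, where $q$ is a square and $\sqrt q-1$ or $\sqrt q+1$ is smooth. We prove that these five cases are the only ones in which the length can exceed $(\sqrt q+1)^2/2$. More generally, for every prime power $q$, length proportional to $q$ is possible exactly when a one-dimensional algebraic group over $\F_q$ has a rational subgroup of smooth order proportional to $q$. As a consequence, in a fixed odd characteristic $p$ and for all large $q$, every tower of radix less than $p$ has length at most $q^{1-\delta}$, where $\delta>0$ is absolute. Thus the radix of the additive FFT is optimal among towers of full length. The main tool is a theorem valid in every positive characteristic: if a curve of small degree in the square of $\Gm$ or of an elliptic curve is not a coset and contains a fixed proportion of the largest possible number of points with coordinates in a large finite subgroup, then that subgroup comes from a finite subfield.
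\end{abstract}
\maketitle

\section{Introduction}
A fast Fourier transform (FFT for short) of length $n$ over $\F_q$ evaluates a polynomial of degree less than $n$ at $n$ suitable points by divide and conquer. Each round applies a map of small degree that shrinks the evaluation set by a factor equal to this degree. For Reed--Solomon codes one wants $n$ to be comparable to $q$. Such long recursions are known only for special $q$, and this paper asks for which $q$ they exist.

\subsection{Previous work}
An integer is \emph{$B$-smooth} if it has no prime factor larger than $B$. The multiplicative FFT \cite{CT65,Pol71} needs a smooth divisor $n$ of $q-1$, and the additive FFT \cite{LCH14} needs a smooth divisor of $q$. Li and Xing \cite{LX23} derived both from chains of subgroups of $\PGL_2(q)$ and added the divisors of $q+1$. Their algorithm, the G-FFT, costs $O(Bn\log n)$ operations when $n$ is $B$-smooth. In the additive case $B$ is the characteristic. The circle FFT \cite{HLP24} also uses $q+1$; see \cite{Hab24} for a comparison.

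Ben-Sasson, Carmon, Kopparty and Levit \cite{BCKL} allowed arbitrary rational maps in the recursion. Using isogenies of elliptic curves, they reached lengths of order $\sqrt q$ over all large finite fields (ECFFT for short). Later work treats evaluation on curves of positive genus \cite{LLMWX,CL25}. All these results are constructions. We know of no published converse that applies to arbitrary rational maps.

Our converse leads to the problem of counting the points of a curve whose coordinates lie in a subgroup of order $h$. For a curve of fixed degree in $\Gm^2$ that is not a coset, Corvaja and Zannier \cite{CZ13} proved the bound $O(h^{2/3}+h^2/p)$ in characteristic $p$, extending \cite{GV88,HBK00}. This bound is trivial for $h>p$, which is the range that matters for extension fields. In that range no saving is possible in general, as the line $x+y=1$ and the multiplicative group of a subfield show. For a line, sum-product theory \cite{BKT04} identifies subfields as the obstruction. We need such a statement for all curves, and for elliptic curves as well as $\Gm$.

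\subsection{Sketch of the tower model}
The following definition is the framework of \cite{LX23} with all assumptions on automorphisms and ramification removed. For $B=2$ it is essentially the FFTree of \cite{BCKL}.

\begin{definition}
Let $B\ge2$ be an integer. An \emph{FFT tower} over $\F_q$ of \emph{radix} $B$ and \emph{length} $n$ is a chain of fields
\[\F_q(x)=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_m\supsetneq\F_q,\qquad [F_{i-1}:F_i]\le B,\quad [F_0:F_m]=n,\]
together with a rational place $\fP$ of $F_m$ that splits completely in $F_0$. We write $L_B(q)$ for the largest length of such a tower. Clearly $L_B(q)\le q+1$.
\end{definition}

Let us recall how a tower with $n\le q$ gives an FFT. Choose generators $x_i$ of $F_i$ with no pole above $\fP$, and write $x_1=a(x_0)/b(x_0)$ in lowest terms, of degree $d$. By \cite[Lemma 3.1]{BCKL}, a polynomial in $x_0$ of degree less than $n$ has a unique expression
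\[b(x_0)^{n/d-1}\sum_{e<d}x_0^e f_e(x_1),\qquad \deg f_e<n/d.\]
Evaluation at the $n$ places above $\fP$ therefore reduces to $d$ problems of size $n/d$. In the basis produced by this recursion, and with precomputed constants, the cost is $O(Bn\log n)$.

\subsection{Our results and comparisons}
An elliptic curve supplies at most $(\sqrt q+1)^2/2$ evaluation points. Our first theorem says that, above this length, the list $q-1,q,q+1$ needs exactly two more entries.

\begin{theorem}\label{thm:five}
Let $B\ge3$.
\begin{itemize}
\item[(1)] Let $q=r^2$ with $r>B$. If $r-1$ is $B$-smooth, then $L_B(q)\ge(r-1)^2$. If $r+1$ is $B$-smooth, then $L_B(q)\ge\frac23(r+1)^2$.
\item[(2)] There is a $B'$, depending only on $B$, with the following property. For every prime power $q$ with $L_B(q)>\frac12(\sqrt q+1)^2$, one of
\[q-1,\quad q,\quad q+1,\quad \sqrt q-1,\quad \sqrt q+1\]
is a $B'$-smooth integer.
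\end{itemize}
\end{theorem}

For shorter towers, let $\cN(q)$ consist of $q-1$, $q$, $q+1$ and the numbers $|E(\F_q)|$ for all elliptic curves $E/\F_q$. These are the orders of the connected one-dimensional algebraic groups over $\F_q$. Let $\sigma_B(q)$ be the largest $B$-smooth integer dividing a member of $\cN(q)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$, and for each $B\ge2$ a constant $C_B$, such that every prime power $q$ satisfies
\[L_B(q)\ge\frac{\sigma_B(q)}{4B}\qquad\text{and}\qquad \frac{q}{\sigma_B(q)}\le C_B\left(\frac q{L_B(q)}\right)^{c}.\]
\end{theorem}

Hence, for fixed $B$ and any family of fields, $L_B(q)=\Omega(q)$ if and only if $\sigma_B(q)=\Omega(q)$. Since the theorem holds for extensions of any degree, it gives an unconditional bound for explicit fields.

\begin{corollary}\label{cor:char}
There is an absolute constant $\delta>0$ such that, for every odd prime $p$ and every power $q$ of $p$ that is large enough in terms of $p$,
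\[L_{p-1}(q)\le q^{1-\delta},\qquad\text{whereas}\qquad L_p(q)\ge q.\]
\end{corollary}

For example, no choice of quadratic maps gives a radix-$2$ tower of length proportional to $3^a$ over $\F_{3^a}$.

\begin{remark}
\begin{itemize}
\item[(1)] The upper bounds concern FFT towers. They are not lower bounds for general arithmetic circuits.
\item[(2)] We do not compute $c$ or $\delta$. Our proofs give ineffective values for $C_B$, $B'$ and the threshold in Corollary~\ref{cor:char}. The underlying structure theorem (Theorem~\ref{thm:structure}) is effective and polynomial in $B$.
\item[(3)] For fixed $B$ it is not known whether infinitely many prime powers $r$ have $r-1$ or $r+1$ $B$-smooth. This affects the two new cases just as it affects the cases $q\pm1$.
\end{itemize}
\end{remark}

Table~\ref{tab} compares these results with the known constructions.

\begin{table}[ht]
\caption{Lengths of FFT towers of bounded radix $B$ over $\F_q$}\label{tab}
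\begin{tabular}{|c|c|c|}
\hline
 & \textbf{condition} & \textbf{length}\\ \hline
G-FFT \cite{LX23} & $q-1$, $q$ or $q+1$ smooth & $q-1$, $q$ or $q+1$\\ \hline
ECFFT \cite{BCKL} & none & order $\sqrt q$\\ \hline
Theorem~\ref{thm:five}(1) & $\sqrt q-1$ smooth & $(\sqrt q-1)^2$\\
 & $\sqrt q+1$ smooth & at least $\frac23(\sqrt q+1)^2$\\ \hline
Theorem~\ref{thm:five}(2) & none of the five $B'$-smooth & at most $\frac12(\sqrt q+1)^2$\\ \hline
Corollary~\ref{cor:char} & fixed characteristic $p>B$, $q$ large & at most $q^{1-\delta}$\\ \hline
\end{tabular}
\end{table}

\subsection{Our techniques}
The new towers use a power map to reach a copy of $\PP^1(\F_r)$ and then continue with a different group. The converse shows that a long tower can change its group only at a subfield.

Near the top field $F_0$, a long tower has many split places. The Weil bound then makes the Galois closure of its first steps small. Split places are counted in a similar way for locally recoverable codes in \cite{Mic20}. The Hurwitz bound forces this closure to have genus at most one. Rational functions with this property are studied in \cite{Pak18,Fan26a,Fan26b}; we only need that they come from a group $G$, which is $\Gm$ or an elliptic curve. The first step that leaves $G$ produces a curve in $G^2$ with many points in $H^2$, for a finite subgroup $H$. The order of $H$ may be far below $\sqrt q$, so the Weil bound no longer helps.

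We treat this curve by Stepanov's method, as in \cite{HBK00}. Usually one proves that the auxiliary function does not vanish identically. Here it must vanish, and we study the surface that it defines. An intersection estimate shows that a translate of this surface descends under a large power of Frobenius. This is in the spirit of \cite{SV86,AV92}. The descent lets us recover a Frobenius endomorphism that fixes $H$ up to a small isogeny, and so we find the subfield. For elliptic curves, the Weil bound over this subfield shows that the tower cannot leave $G$. For $\Gm$, Diophantine approximation leaves only the subfield of index two.

\subsection{Organization}
Section~2 collects standard facts. Section~3 gives the constructions. Section~4 proves the theorem on curves and finite subgroups, and does not involve towers. Section~5 proves the upper bounds, and Section~6 concludes.

\section{Preliminary}
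Throughout, $p$ is the characteristic and $k$ is an algebraic closure of $\F_p$. Curves are over $k$ unless stated otherwise. The letter $G$ denotes $\Gm$ or an elliptic curve, and $\bar G$ is its smooth completion. We write the group law additively when both cases are treated together. A curve in a power of $G$ is a \emph{coset} if it is a translate of an algebraic subgroup.

Given an integer $\Lambda\ge2$, we write $X\preceq Y$ if $X\le\Lambda^cY$ for an absolute constant $c$. We call $X$ \emph{small} if $X\preceq1$. We call $X$ \emph{large} if $X>\Lambda^{c_0}$, where the absolute constant $c_0$ is chosen after the finitely many implied constants of the argument at hand. None of these constants will depend on $c_0$.

\subsection{Curves of given degree}
We embed $\bar G$ in $\PP^2$ as a line or a cubic, and its powers by the Segre map. A curve in $\bar G^l$ whose projections have degrees $e_1,\dots,e_l$ then has degree at most $3\sum e_i$.

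\begin{lemma}\label{lem:curves}
Let $W$ be an irreducible curve of degree $e$ in a projective space, with normalization $\widetilde W$, and let $r$ be a power of $p$.
\begin{itemize}
\item[(1)] The genus of $\widetilde W$ is at most $e^2$, and $W$ meets any other irreducible curve of degree $e'$ in at most $ee'$ points.
\item[(2)] At most $r+1+3e^2\sqrt r$ points of $\widetilde W$ lie over $\F_r$-rational points of the projective space.
\end{itemize}
\end{lemma}
\begin{proof}
Part (1) follows from a general projection to the plane. The same projection shows that at most $e^2$ points of $\widetilde W$ lie over singular points of $W$. If $W$ is defined over $\F_r$, then (2) follows from the Weil bound. Otherwise the rational points of $W$ also lie on its Frobenius conjugate, so there are at most $e^2$ of them.
\end{proof}

\subsection{Morphisms to elliptic curves}
Let $C$ be a smooth projective curve, and let $\pi:C\to E_1$ and $w:C\to E_2$ be morphisms to elliptic curves. Using the Jacobian of $C$, put
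\[\langle w,\pi\rangle=w_*\pi^*\in\Hom(E_1,E_2).\]
This pairing is biadditive, and $\langle\pi,w\rangle$ is dual to $\langle w,\pi\rangle$. Also $\langle\pi,\pi\rangle=\deg\pi$, and $\langle\lambda w,\pi\rangle=\lambda\langle w,\pi\rangle$ for every homomorphism $\lambda$ from $E_2$ to an elliptic curve. With $e=\deg\pi$, expanding the pairing gives
\begin{equation}\label{eq:CS}
\deg\big(ew-\langle w,\pi\rangle\pi\big)=e\big(e\deg w-\deg\langle w,\pi\rangle\big).
\end{equation}
In particular $\deg\langle w,\pi\rangle\le\deg w\deg\pi$.

\begin{lemma}\label{lem:sum}
Let $E$ be an elliptic curve, and let $R$ be an effective divisor on $C\times E$ of degree $d_1$ over $C$ and $d_2$ over $E$. The morphism $w:C\to E$ that sends $P$ to the sum in $E$ of the fibre of $R$ over $P$ has degree at most $d_1d_2$.
\end{lemma}
\begin{proof}
On a suitable cover of $C$, of degree $e$ say, $R$ becomes the sum of an effective vertical divisor and the graphs of morphisms $w_1,\dots,w_{d_1}$. Then $\sum\deg w_i\le ed_2$. The degree is a positive semidefinite quadratic form, so $e\deg w=\deg\sum w_i\le d_1\sum\deg w_i$.
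\end{proof}

\subsection{Automorphism groups of order prime to $p$}
We use two classical facts; see \cite{HKT08}. A group of order prime to $p$ acting faithfully on a curve of genus $g\ge2$ has order at most $84(g-1)$. A finite subgroup of $\PGL_2(k)$ of order prime to $p$ and larger than $60$ is cyclic or dihedral.

\begin{lemma}\label{lem:group}
Let $N/\F_q$ be a function field of genus at most one, and let $\Gamma$ be a group of $\F_q$-automorphisms of $N$ with $|\Gamma|>60$ and $p\nmid|\Gamma|$. Then $kN$ is the function field of a group $\widetilde G$, which is $\Gm$ or an elliptic curve, and there is a subgroup $\widetilde H\subset\widetilde G(k)$ such that:
\begin{itemize}
\item[(1)] $|\widetilde H|\in\cN(q)$, and $|\widetilde H|=q\pm1$ if $N$ has genus zero;
\item[(2)] $\widetilde H$ contains every rational place of $N$ with trivial stabilizer in $\Gamma$;
\item[(3)] a subgroup $T$ of index at most $24$ in $\Gamma$ acts by translations by elements of $\widetilde H$.
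\end{itemize}
\end{lemma}
\begin{proof}
In genus one, choose a rational point as origin. Take for $\widetilde H$ all rational points and for $T$ all translations in $\Gamma$. In genus zero, let $T$ be a cyclic subgroup of index at most two. Its two fixed points are both rational or are conjugate over $\F_{q^2}$. Move them to $0$ and $\infty$, and move another rational point to $1$. The rational points not fixed by $T$ become the roots of unity of order dividing $q-1$ in the first case and $q+1$ in the second.
\end{proof}

\subsection{Smooth parts of integers}
Write $[x]_B$ for the largest $B$-smooth divisor of a nonzero integer $x$. We use the following results.
\begin{itemize}
\item[(D1)] If $f\in\Z[X]$ has degree $d\ge2$ and no multiple roots, then $[f(x)]_B=O_{f,B,\epsilon}(|f(x)|^{1/d+\epsilon})$ for all integers $x$ with $f(x)\ne0$ and all $\epsilon>0$ \cite[Theorem 2.1]{BEG18}.
\item[(D2)] If $B<p$, there are only finitely many rational numbers $x/y$ with $y$ a power of $p$, $x$ a positive integer, $[x]_B\ge x^{2/3}$ and $0<|1-x/y|<y^{-2/5}$. This is a special case of Ridout's theorem \cite{Rid57}.
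\end{itemize}

\begin{lemma}\label{lem:cyclo}
Let $l\ge3$ and $|\rho|\ge2$ be integers. If $(\rho^l-1)/(\rho-1)$ divides the product of a positive integer $M$ and a $B$-smooth integer, then $|\rho|=O_B(M^{3/2})$, uniformly in $l$.
\end{lemma}
\begin{proof}
Let $y=|\Phi_l(\rho)|$, where $\Phi_l$ is the cyclotomic polynomial. Then $(|\rho|-1)^2\le y\le M[y]_B$. For $l\ge3$, a prime divisor of $y$ that is not $1$ modulo $l$ divides $y$ exactly once. So $[y]_B\le B!$ if $l\ge B$. For the finitely many $l<B$, (D1) gives $[y]_B=O_B(y^{2/3})$. In both cases $y=O_B(M^3)$.
\end{proof}

\section{FFT towers via a subfield of index two}
We first construct the two new families, and then record what the known constructions give.

\begin{proof}[Proof of Theorem~\ref{thm:five}(1)]
If $d$ is $B$-smooth, the extension $\F_q(x)/\F_q(x^d)$ can be refined into steps of degree at most $B$. The same holds for any abelian extension of $B$-smooth degree.

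Suppose that $r-1$ is $B$-smooth. The function $y=x^{r-1}$ maps $\F_q^*$ onto the group $\mu_{r+1}$ of $(r+1)$-th roots of unity, and each value in $\mu_{r+1}$ splits completely. Fix $\xi\in\F_q\setminus\F_r$ and define $z$ by
\[y=\frac{z-\xi^r}{z-\xi}.\]
This change of variable identifies $y\in\mu_{r+1}$ with $z\in\PP^1(\F_r)$. Hence the place $z^{r-1}=1$ splits completely in the chain
\[\F_q(x)\supset\F_q(y)=\F_q(z)\supset\F_q(z^{r-1}),\]
which has total degree $(r-1)^2$.

Suppose that $r+1$ is $B$-smooth. Put $y=x^{r+1}$, so that each value of $y$ in $\F_r^*$ splits completely. Let $e$ be the least divisor of $r+1$ with $e\ge3$. Then $e\le\max(B,4)<r+1$. The group $\PGL_2(r)$ has a cyclic subgroup acting simply transitively on $\PP^1(\F_r)$. Its subgroup $U$ of index $e$ has $e$ orbits there, each of size at least two. After conjugating in $\PGL_2(r)$, we may assume that $0$ and $\infty$ lie in the same orbit.

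Choose a generator $z$ of $\F_q(y)^U$ with its pole below this orbit. Let $z_1,\dots,z_{e-1}$ be its values on the other orbits, and put $w=\prod(z-z_i)$. The place $w=0$ splits completely in the chain
\[\F_q(x)\supset\F_q(y)\supset\F_q(z)\supset\F_q(w).\]
The last step has degree $e-1\le B$, and the total degree is $(1-1/e)(r+1)^2$.
\end{proof}

\begin{example}\label{ex}
Let $r$ be the prime $15\cdot2^{27}+1$ and let $q=r^2$. We obtain a tower of radix $5$ and length $(r-1)^2=q-2r+1$. The largest $5$-smooth divisor of $q-1$, $q$ or $q+1$ is only $2(r-1)$. For the prime $r=2^{31}-1$ we obtain a tower over $\F_{r^2}$ of length $3\cdot2^{60}$, in which one step has degree $3$ and all others have degree $2$.
\end{example}

The next lemma combines the constructions of \cite{LX23} and \cite{BCKL}.

\begin{lemma}\label{lem:lower}
We have $L_B(q)\ge\sigma_B(q)/(4B)$.
\end{lemma}
\begin{proof}
Put $\sigma=\sigma_B(q)$. We may assume that $\sigma>4B$. If $\sigma$ divides $q-1$, $q$ or $q+1$, then $\PGL_2(q)$ has an abelian subgroup of order $\sigma$ with a free orbit on $\PP^1(\F_q)$. This gives a tower of length $\sigma$.

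Otherwise $\sigma$ divides some $|E(\F_q)|$. Choose a subgroup $T\subset E(\F_q)$ of order dividing $\sigma$ with $4<\sigma/|T|\le4B$. The group $E(\F_q)/T$ has more than four elements and is generated by two, so some $P\in E(\F_q)$ has $2P\notin T$. Thus $P$ has a free orbit under $\langle-1,T\rangle$. Take a chain of subgroups $T_i$ from $0$ to $T$ with prime indices. The fixed fields of the groups $\langle-1,T_i\rangle$ in $\F_q(E)$ form a tower of length $|T|$.
\end{proof}

\section{Curves with many points in a finite subgroup}
In this section we prove the following theorem. It makes no assumption on the size of $p$.

\begin{theorem}\label{thm:subfield}
Let $H\subset G(k)$ be a finite subgroup of large order $h$. Let $Z\subset G^2$ be an irreducible curve that is not a coset and whose two projections have degree at most $\Lambda$. Suppose that $|Z\cap H^2|\ge h/\Lambda$. Then there is a power $r$ of $p$ with $r\preceq h\preceq r$ such that the following holds.
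\begin{itemize}
\item[(1)] If $G=\Gm$, then $h$ divides $M(\rho-1)$ for some $\rho\in\{r,-r\}$ and some small integer $M\ge1$.
\item[(2)] If $G$ is elliptic, there are an elliptic curve $E_0/\F_r$ and a separable isogeny $\psi:G\to E_0$ over $k$, of small degree, with $\psi(H)\subset E_0(\F_r)$.
\end{itemize}
\end{theorem}

Let $C$ be the smooth projective model of $Z$, let $K=k(C)$, and let $u=(u_1,u_2):C\to\bar G^2$ be the natural map. Both $u_i$ are nonconstant, and the genus $g$ of $C$ is small. Let $\varphi:G\to G'=G/H$ be the separable isogeny with kernel $H$. For $\Gm$ this is the $h$-th power map. Put $v=(v_1,v_2)=(\varphi u_1,\varphi u_2)$, so that $h\le\deg v_i\le\Lambda h$.

Let $C^\circ=u^{-1}(G^2)$ and $\Sigma=C\setminus C^\circ$. The line bundle $\cK=\Omega_C(\Sigma)$ has small degree $\kappa\ge0$. We work on the threefold $V=C\times\bar G'^2$, and we denote the graph of $v$ by $C_v\subset V$. For $W\subset V$, let $W^\circ$ be the part of $W$ over $C^\circ$.

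\subsection{Vanishing along translates of the graph}
For $w=(P,y)\in V^\circ$, consider the curve
\[C^\circ\to V,\qquad P'\mapsto\big(P',\,y+v(P')-v(P)\big).\]
If $\Psi$ is a section of a line bundle on $V$, let $\ord_w\Psi$ be the order at $P$ of its pullback to this curve. The order may be infinite. The next lemma replaces differentiation, which is not available to high order in small characteristic.

\begin{lemma}\label{lem:lead}
Let $W\subset V$ be a closed irreducible subvariety that dominates $C$, let $\cM$ be a line bundle on $V$, and let $t\ge0$. To each $\Psi\in H^0(V,\cM)$ with $\ord_w\Psi\ge t$ for all $w\in W^\circ$ one can attach, linearly in $\Psi$, a section of $\cM\otimes\cK^t$ on $W$. This section vanishes at $w\in W^\circ$ if and only if $\ord_w\Psi>t$.
\end{lemma}
\begin{proof}
Blow up $C\times C$ at the points $(P,P)$ with $P\in\Sigma$. Let $\Delta\cong C$ be the strict transform of the diagonal. Its conormal bundle is $\cK$.

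We claim that on a neighbourhood $U$ of $\Delta$ the first projection to $C$ is smooth, and $v(P')-v(P)$ is a morphism $U\to G'^2$ that is zero on $\Delta$. This needs checking only over $\Sigma$, where $G=\Gm$. If $z$ is a local parameter at a point of $\Sigma$, then $z$ and $z'/z-1$ are local coordinates at the corresponding point of $\Delta$. Writing $v_i=z^e\varepsilon$ with a unit $\varepsilon$ gives $v_i(P')/v_i(P)=(z'/z)^e\varepsilon(P')/\varepsilon(P)$. The claim follows.

The scheme $W\times_CU$ is smooth of relative dimension one over $W$, and $W\times_C\Delta\cong W$ is a section with conormal bundle $\cK$. The formula $(P,y,P')\mapsto(P',y+v(P')-v(P))$ defines a morphism $W\times_CU\to V$ that restricts to the inclusion on this section. Locally, the pullback of $\Psi$ has an expansion $\sum f_is^i$, where $s$ is an equation of $\Delta$ and the $f_i$ are regular functions on $W$. For $w\in W^\circ$, the order $\ord_w\Psi$ is the least $i$ with $f_i(w)\ne0$. Since $W$ is reduced, $f_i=0$ for $i<t$. The class of the pullback modulo $s^{t+1}$ is the required section.
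\end{proof}

\subsection{An auxiliary surface and its descent}
Put
\[b=12\Lambda^2,\qquad J=3b\Lambda^2=b^2/4,\qquad A=J\kappa+2g+2.\]
These numbers are small. Let $\cA$ be a line bundle of degree $A$ on $C$, and let $\theta$ be the exterior square of a line bundle of degree one on $\bar G'$. Pull both back to $V$ and put $\cM=\cA\otimes\theta^b$.

\begin{lemma}\label{lem:aux}
Some nonzero $\Psi\in H^0(V,\cM)$ vanishes on $C_v$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lead} to $W=C\times\{0\}$ for $t=0,\dots,J-1$ in turn. The sections with $\ord_w\Psi\ge J$ on $W^\circ$ form a subspace of codimension at most
\[\sum_{t<J}(A+t\kappa+1)\le2AJ=Ab^2/2.\]
Since $\dim H^0(V,\cM)\ge(A+1-g)b^2>Ab^2/2$, this subspace contains some $\Psi\ne0$.

If $u(P)\in H^2$, then $v(P)=0$, so the curve used to define $\ord_{(P,0)}$ is $C_v$ itself. Thus $\Psi|_{C_v}$ has at least $Jh/\Lambda=3b\Lambda h$ zeros, counted with multiplicity. But $\deg\cM|_{C_v}\le A+2b\Lambda h$ and $h>A$. Hence $\Psi|_{C_v}=0$.
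\end{proof}

Let $X$ be an irreducible component of $\ddiv\Psi$ that contains $C_v$, and put
\[X^\flat=\{(P,y)\in V^\circ:\ (P,y+v(P))\in X\}.\]
For a power $t$ of $p$, let $C\to C_t$ be the purely inseparable map of degree $t$ given by the inclusion $K^t\subset K$. Let $C_t^\circ$ be the image of $C^\circ$.

\begin{lemma}\label{lem:descent}
There is a power $t$ of $p$ with $h\preceq t$ such that the divisor $X^\flat$ is the pullback of a divisor on $C_t^\circ\times\bar G'^2$.
\end{lemma}
\begin{proof}
If $X^\flat$ does not dominate $\bar G'^2$, it is the product of $C^\circ$ and a curve, and any power $t\ge h$ will do.

Otherwise let $t$ be the inseparable degree of $k(X^\flat)$ over $L=k(G'^2)$. Let $X'$ be the reduced image of $X^\flat$ in $C_t^\circ\times\bar G'^2$. Its function field $LK^t$ is separable over $L$, and $k(X^\flat)=LK$ is purely inseparable over it. So $X^\flat\to X'$ has degree $t$. The pullback of $X'$ is a multiple of $X^\flat$, and a comparison of degrees over $\bar G'^2$ shows that it equals $X^\flat$.

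It remains to bound $t$. Let $\Psi_X$ be the section of $\cO(X)$ with divisor $X$. Subtracting $v(P)$ turns the curves that define $\ord_w$ into the curves $C^\circ\times\{y\}$. The map $X'\to\bar G'^2$ is generically \'etale, and $C\to C_t$ has ramification index $t$ everywhere. Hence $\ord_w\Psi_X\ge t$ on $X^\circ$, with equality at a general point. On $C_v^\circ$ the order is infinite. Lemma~\ref{lem:lead} therefore gives a nonzero section of $\cO(X)\otimes\cK^t$ on $X$ that vanishes on $C_v$. Since $\theta$ is nef,
\[h\le\theta\cdot C_v\le\theta\cdot X\cdot X+t\,\theta\cdot X\cdot\cK.\]
The bundles $\cM$ and $\cK$ are also nef, and the other components of $\ddiv\Psi$ meet $X$ properly. Consequently
\[\theta\cdot X\cdot X\le\theta\cdot X\cdot\cM\le\theta\cdot\cM^2=4Ab,\qquad \theta\cdot X\cdot\cK\le\theta\cdot\cM\cdot\cK=2b\kappa.\]
Thus $h\le4Ab+2b\kappa t$, and $h\preceq t$.
\end{proof}

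\subsection{From the surface to a relation between isogenies}
Write $\Fr_t$ for the $t$-th power Frobenius isogeny.

\begin{lemma}\label{lem:relation}
There are isogenies $\alpha,\beta:G\to G'$ that agree on $H$ and satisfy
\[\deg\beta\preceq1,\qquad \deg\beta<\deg\alpha\preceq h,\qquad \alpha(Z)=\beta(Z).\]
\end{lemma}
\begin{proof}
We first find a small integer $M_0\ge1$ and homomorphisms $\alpha,\beta$ such that
\begin{equation}\label{eq:rel}
M_0\varphi=\alpha-\beta,\qquad\deg\beta\preceq1,\qquad\alpha=\alpha'\circ\Fr_t\ \text{ for some homomorphism }\alpha'.
\end{equation}

\emph{The case $G=\Gm$.} The surface $X$ has an equation $\sum a_{ij}y_1^iy_2^j=0$ with $0\le i,j\le b$, where the $a_{ij}$ are sections of a line bundle of degree at most $A$ on $C$. At least two of them are nonzero, because $v$ satisfies the equation. The equation of $X^\flat$ has coefficients $a_{ij}v_1^iv_2^j$. By Lemma~\ref{lem:descent}, the ratio of two nonzero coefficients lies in $K^t$. This gives
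\[a\cdot(u_1^iu_2^j)^h\in K^t,\qquad a\in K^*,\quad\deg a\le A,\quad 0<\max(|i|,|j|)\le b.\]
The function $u_1^iu_2^j$ is nonconstant, since $Z$ is not a coset. Choose one of its zeros. Let $M_0\le2b\Lambda$ be its order, and let $\beta$ be the order of $a$ there. Then $\alpha=M_0h+\beta$ is divisible by $t$, which is \eqref{eq:rel}.

\emph{The elliptic case.} Let $d\le b$ be the degree of $\cO(X)$ on the curves $\{P\}\times G'\times\{y\}$. After exchanging the two coordinates if necessary, $d\ge1$. The sum in $G'$ of this divisor class defines a morphism $C\times G'\to G'$. By rigidity it has the form $w(P)+\lambda(y)$, with $w:C\to G'$ and $\lambda\in\End(G')$. Lemma~\ref{lem:sum}, applied for a general $y$, gives $\deg w\le Ab$. The corresponding sum for $X^\flat$ at $y=0$ is $w+\lambda v_2-dv_1$. By Lemma~\ref{lem:descent} it factors through $C_t$. Therefore
\begin{equation}\label{eq:sum}
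dv_1-\lambda v_2-w=\Fr_t\circ\,w'
\end{equation}
for a morphism $w'$ from $C$ to a Frobenius twist of $G'$.

We now eliminate $v_2$. Put $e_i=\deg u_i$ and $\nu=\langle u_2,u_1\rangle$. For a morphism $f$ from $C$ to an elliptic curve, define
\[\Theta(f)=e_2\langle f,u_1\rangle-\langle f,u_2\rangle\nu.\]
The operator $\Theta$ is additive and commutes with homomorphisms acting on the left. Also $\deg\Theta(f)\preceq\deg f$. We have $\Theta(u_2)=0$ and $\Theta(u_1)=e_1e_2-\deg\nu$. The latter integer is positive by \eqref{eq:CS}, for otherwise $e_1u_2-\nu u_1$ would be constant and $Z$ would be a coset. Applying $\Theta$ to \eqref{eq:sum} gives
\[d(e_1e_2-\deg\nu)\varphi-\Theta(w)=\Fr_t\circ\,\Theta(w').\]
The right side is zero or has inseparable degree divisible by $t$. Taking it as $\alpha$, and $\beta=-\Theta(w)$, we obtain \eqref{eq:rel}.

\emph{Conclusion in both cases.} By \eqref{eq:rel}, $\alpha$ and $\beta$ agree on $H$, and $\deg\alpha\preceq h$. As $h$ is large, $\alpha\ne0$, so $\deg\alpha\ge t>\deg\beta$. Also $\beta\ne0$, since the inseparable degree of $M_0\varphi$ is at most $M_0^2<t$. Moreover $\deg\alpha'=\deg\alpha/t$ is small.

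The curve $\Fr_t(Z)$ is obtained from $Z$ by an automorphism of $k$, so its projections have degree at most $\Lambda$. Thus $\alpha(Z)=\alpha'(\Fr_t(Z))$ and $\beta(Z)$ both have small degree. They share the set $\beta(Z\cap H^2)$, which has at least $h/(\Lambda(\deg\beta)^2)$ points. By Lemma~\ref{lem:curves}(1) they are equal.
\end{proof}

\subsection{Recovering the subfield}
We finish by showing that $\beta^{-1}\alpha$ is a Frobenius endomorphism, up to isogeny.

\begin{proof}[Proof of Theorem~\ref{thm:subfield}]
Put $M=\deg\beta$, $\gamma=\beta^{-1}\alpha\in\End(G)\otimes\Q$, and $\gamma_1=M\gamma\in\End(G)$. Then $\gamma_1$ agrees with multiplication by $M$ on $H$, and $\gamma_1Z=MZ$. Put $r=\deg\alpha/\deg\beta$, so that $1<r\preceq h$.

The group of $y\in G^2(k)$ with $Z+y=Z$ is finite, because $Z$ is not a coset. Let $s_0$ be its order, and put $Z_0=s_0Z$. No nonzero translation preserves $Z_0$. Indeed, if $Z_0+s_0y=Z_0$, then $Z+y=Z+y'$ for some $y'$ with $s_0y'=0$, and so $s_0y=s_0(y-y')=0$. It follows that every isogeny of $G$, acting diagonally, is injective on $Z_0$ outside a finite set.

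Let $C_0$ and $C_1$ be the smooth projective models of $Z_0$ and of $MZ_0=\gamma_1Z_0$. The isogenies $M$ and $\gamma_1$ induce purely inseparable maps $C_0\to C_1$, of degrees $p^i$ and $p^j$ say. Comparing the degrees of the first coordinates gives $r=p^{j-i}$. So $r$ is a power of $p$. If $G=\Gm$, then $\gamma=\pm r$, and $M(\gamma-1)$ kills the cyclic group $H$. This proves (1).

Now let $G$ be elliptic, and put $K_0=k(C_0)$. The two maps identify $k(C_1)$ with $K_0^{p^i}$ and with $K_0^{p^j}$. The resulting $k$-isomorphism between these subfields extends, by taking $p^i$-th roots, to a $k$-isomorphism $K_0\to K_0^r$. This is a purely inseparable morphism $\tau:C_0\to C_0$ of degree $r$ that satisfies
\begin{equation}\label{eq:tau}
M\pi\tau=\gamma_1\pi,
\end{equation}
where $\pi:C_0\to G$ is the first coordinate. Iterating gives $M^l\pi\tau^l=\gamma_1^l\pi$. Hence
\[(\deg\pi)\gamma^l=\langle\pi\tau^l,\pi\rangle\in\End(G)\qquad\text{for all }l\ge0.\]
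Since $\End(G)$ is a finitely generated group, $\gamma$ is integral. Thus $\gamma^2=s\gamma-r$ for some $s\in\Z$.

Let $E_0$ be the image of $\chi=(M,\gamma_1):G\to G^2$. The isogeny $\chi:G\to E_0$ has degree at most $M^2$. The endomorphism $\gamma_0(y_1,y_2)=(y_2,sy_2-ry_1)$ of $G^2$ satisfies $M\gamma_0\chi=\chi\gamma_1$, so it preserves $E_0$. By \eqref{eq:tau}, the maps $\gamma_0\chi\pi$ and $\chi\pi\tau$ differ by a constant. Comparing degrees and inseparable degrees shows that $\gamma_0|_{E_0}$ is purely inseparable of degree $r$.

Such an endomorphism is $\Fr_r$ followed by an isomorphism from the Frobenius twist of $E_0$ to $E_0$. This isomorphism is a descent datum for $k/\F_r$; it is continuous because $E_0$ has only finitely many automorphisms. So $E_0$ has a model over $\F_r$ whose Frobenius endomorphism is $\gamma_0$. For $P\in H$ we have $\gamma_0(M\chi P)=\chi\gamma_1P=M\chi P$. Therefore $\psi=M\chi$ maps $H$ into $E_0(\F_r)$.

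If $\psi$ is inseparable, write it as a separable isogeny followed by a Frobenius isogeny. The intermediate curve is a Frobenius twist of $E_0$. It is again defined over $\F_r$, and the image of $H$ in it is rational. This proves (2). In both cases the conclusion implies $h\preceq r$.
\end{proof}

\section{Upper bounds for FFT towers}
\subsection{Maps with many rational fibres}
The next lemma is used twice, first over $\F_q$ and then over the field supplied by Theorem~\ref{thm:subfield}. For the second use it matters that $f$ need not be defined over $\F_r$.

\begin{lemma}\label{lem:genus}
There is an absolute constant $c_1\ge2$ with the following property. Let $Y_0$ be $\PP^1$ or an elliptic curve over $\F_r$, and let $\psi:Y\to Y_0$ be a connected unramified cover over $k$ of degree at most $\Lambda$. Let $f:Y\to\PP^1$ be separable of degree $D$, with monodromy group of order prime to $p$. Suppose that at least $r/\Lambda$ points of $Y$ lie in unramified fibres of $f$ that are contained in $\psi^{-1}(Y_0(\F_r))$. If $\Lambda^{c_1}\le D\le r^{1/c_1}$, then the Galois closure of $f$ has genus at most one.
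\end{lemma}
\begin{proof}
Let $N$ be the Galois closure, let $u_1,\dots,u_D:N\to Y$ be the conjugate maps, and put $w_i=\psi u_i$. Let $L_i=k(w_1,\dots,w_i)$ and $\eta_i=[L_i:k(w_1)]$. All $w_i$ have the same degree. So every projection of the curve $W_i\subset Y_0^i$ traced by $(w_1,\dots,w_i)$ has degree $\eta_i$, and $W_i$ has degree $e\le3D\eta_i$. Also $\eta_i\le\Lambda D\eta_{i-1}$, since $[k(u_1,u_i):k(w_1)]\le\Lambda D$.

At least $(\deg u_1)r/\Lambda$ points of $N$ lie over the given fibres. They all map to $\F_r$-rational points of $Y_0^i$. The map from $N$ to the normalization of $W_i$ has degree $\deg u_1\deg\psi/\eta_i$. By Lemma~\ref{lem:curves}(2),
\[\eta_i\,r/\Lambda^2\le r+1+3e^2\sqrt r.\]
If $\eta_{i-1}\le2\Lambda^2$, then $e\le6\Lambda^3D^2$, and the right side is at most $2r$ when $c_1$ is large enough. Since $\eta_1=1$, induction gives $\eta_D\le2\Lambda^2$.

It follows that $L_D$ is generated by $w_1$ and at most $\log_2\eta_D$ of the other $w_i$. So it is the function field of a curve of small degree, and its genus is small. The monodromy group acts on $L_D$. The orbit of $w_1$ has at least $D/\Lambda$ elements, because each $w_i$ has at most $\Lambda$ lifts to $Y$. For $c_1$ large enough, the Hurwitz bound forces $L_D$ to have genus at most one. Finally, $k(N)/L_D$ is a compositum of extensions obtained from $\psi$ by base change. It is therefore unramified, and $N$ has genus at most one.
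\end{proof}

\subsection{The structure of a long tower}
Fix a tower of radix $B<p$ and length $n$ over $\F_q$. Put
\[\Lambda=\lceil32Bq/n\rceil\ge24B,\qquad D_i=[F_0:F_i].\]
Let $S_i$ be the set of the $n/D_i$ places of $F_i$ above $\fP$, and let $N_i$ be the Galois closure of $F_0/F_i$. The group $\Gal(N_i/F_i)$ embeds in an iterated wreath product of symmetric groups of degree at most $B$. Its order is thus $B$-smooth and prime to $p$. The places in $S_i$ split completely in $F_0$, hence in $N_i$. So $N_i$ has full constant field $\F_q$, and it has $[N_i:F_0]\,n$ rational places above $S_i$.

Let $j$ be the largest index for which $N_j$ has genus at most one. Lemma~\ref{lem:group}, applied to $\Gal(N_j/F_j)$ when this group has more than $60$ elements, gives
\begin{equation}\label{eq:Dj}
D_j\le60\,\sigma_B(q),\qquad\text{and}\qquad D_j\le60\max\big([q-1]_B,[q+1]_B\big)\ \text{ if $N_j$ has genus zero}.
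\end{equation}
It remains to bound the rest of the tower.

\begin{theorem}\label{thm:structure}
For every tower of radix $B<p$, with the notation above, one of the following holds.
\begin{itemize}
\item[(1)] The degree $[F_j:F_m]$ is small.
\item[(2)] The field $N_j$ has genus zero, $q=r^l$ with $l\ge2$, and $[F_j:F_m]\preceq r$. Moreover, for some $\rho\in\{r,-r\}$, the integer $(\rho^l-1)/(\rho-1)$ divides the product of a small positive integer and a $B$-smooth integer.
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that $[F_j:F_m]=|S_j|$ is large. Then $j<m$ and $q$ is large.

\emph{Step 1: the group.} Apply Lemma~\ref{lem:genus} with $Y=Y_0=\PP^1$ and $r=q$ to $F_0/F_i$, where $i$ is maximal with $D_i\le q^{1/c_1}$. This gives $D_j\ge q^{1/c_1}/B$. Take $\widetilde G$, $\widetilde H$ and $T$ from Lemma~\ref{lem:group} for the group $\Gal(N_j/F_j)$. The order of $T$ is $B$-smooth and at least $q^{1/c_1}/\Lambda$. Put
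\[G=\widetilde G/T,\qquad H=\widetilde H/T,\qquad h=|H|.\]
For $i\ge j$, the inclusion $F_i\subset N_j^T$ defines a map $f_i:\bar G\to\PP^1$, and $\deg f_j\le24$. The fibres of $f_i$ over $S_i$ are unramified. Their union $S$ is a subset of $H$ that does not depend on $i$. Since $|\widetilde H|\le4q$,
\[\deg f_m=|S|=[N_j:F_0]\,n/|T|\ge h/\Lambda.\]
Also $h\ge|S_j|$, so $h$ is large.

\emph{Step 2: a curve that is not a coset.} Consider the curve $f_{j+1}(y)=f_{j+1}(y')$ in $G^2$. We claim that some component $Z$ of it is not a coset. Suppose otherwise. The field $kN_{j+1}$ is generated by the conjugates $y_1,y_2,\dots$ over $kF_{j+1}$ of the generic point of $\widetilde G$. Each pair $(y_1,y_i)$ lies on a component of the preimage of a coset, and so on a coset in $\widetilde G^2$ with finite projections. The tuple $(y_1,y_2,\dots)$ then lies on a translate of a one-dimensional algebraic subgroup. Hence $N_{j+1}$ has genus at most one, contrary to the choice of $j$.

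The projections of $Z$ have degree at most $24B\le\Lambda$. For each $y\in S$, the closure of $Z$ contains a point $(y,y')$, and then $y'\in S$. Thus $|Z\cap H^2|\ge h/\Lambda$. Theorem~\ref{thm:subfield} applies and gives a power $r$ of $p$ with $r\preceq h\preceq r$.

\emph{Step 3: $G$ is not elliptic.} Suppose that it is, and take $\psi:G\to E_0$ from Theorem~\ref{thm:subfield}(2). Choose a small integer $\Lambda_1\ge\Lambda$ with $\deg\psi\le\Lambda_1$ and $|S|\ge r/\Lambda_1$. Since $h$ is large, there is an $i>j$ with
\[\Lambda_1^{c_1}\le\deg f_i\le B\Lambda_1^{c_1}\le r^{1/c_1}.\]
The monodromy group of $f_i$ is a quotient of $\Gal(N_i/F_i)$, and $\psi(S)\subset E_0(\F_r)$. By Lemma~\ref{lem:genus}, the Galois closure of $f_i$ has genus at most one. This closure dominates $Z$. But the image of a nonconstant map from such a curve to an abelian variety is a coset, a contradiction.

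\emph{Step 4: $\F_r$ is a proper subfield of $\F_q$.} Now $G=\Gm$. We have $|T|h=|Q-1|$ for some $Q\in\{q,-q\}$, and $h\mid M(\rho-1)$ for some $\rho\in\{r,-r\}$ and some small $M$. The integer $h'=\gcd(h,\rho-1)$ is at least $h/M$. As $h$ is large and $r\preceq h$, we get $h'>\sqrt r+1$.

Write $q=r^lp^e$ with integers $l\ge0$ and $e$ such that $p^{|e|}\le\sqrt r$. Both $q$ and $r$ are $\pm1$ modulo $h'$, hence so is $p^{|e|}$. This forces $e=0$. Then $Q=\pm\rho^l$, and the sign is positive because $Q\equiv\rho\equiv1\pmod{h'}$. Therefore
\[M|T|=M'\left|\frac{\rho^l-1}{\rho-1}\right|,\]
where $M'=M|\rho-1|/h$ is a small integer. If $l=1$, then $|T|$ is small, contrary to Step 1. So $l\ge2$. Together with $|S_j|\le h\preceq r$, this proves (2).
\end{proof}

\begin{corollary}\label{cor:fixedB}
There are an absolute constant $c_2$ and constants $C'_B$ with the following property. For a tower of radix $B<p$ and length $n$, put $R=C'_B(q/n)^{c_2}$. Then either $[F_j:F_m]\le R$, or $q=r^2$ and one of $r-1$, $r+1$ is the product of a $B$-smooth integer and an integer at most $R$.
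\end{corollary}
\begin{proof}
We have $\Lambda=O(Bq/n)$. Case (1) of Theorem~\ref{thm:structure} gives the first alternative, and case (2) with $l=2$ gives the second. In case (2) with $l\ge3$, Lemma~\ref{lem:cyclo} bounds $r$ by a small number times a constant depending on $B$. Since $[F_j:F_m]\preceq r$, the first alternative holds again.
\end{proof}

\subsection{Proofs of the upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:five}(2)]
If $p\le B$, then $q$ is $B$-smooth. Let $p>B$ and take a tower with $n>\frac12(\sqrt q+1)^2$. The number $R$ in Corollary~\ref{cor:fixedB} is then bounded in terms of $B$. The second alternative of that corollary gives the claim at once.

Suppose that the first alternative holds. The field $N_j$ has at least $[N_j:F_0]\,n$ rational places, and at most $(\sqrt q+1)^2$ by the Weil bound. So $N_j=F_0$, which has genus zero. By \eqref{eq:Dj}, one of $q\pm1$ has a $B$-smooth divisor of size at least $n/(60R)$. Its cofactor is bounded in terms of $B$.
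\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality is Lemma~\ref{lem:lower}. For the second, put $n=L_B(q)$ and note that $q/n\ge2/3$. If $p\le B$, then $\sigma_B(q)\ge q$ and there is nothing to prove. Otherwise apply Corollary~\ref{cor:fixedB}. In the first alternative, \eqref{eq:Dj} gives $q/\sigma_B(q)\le60Rq/n$. In the second, we use that $(r-1)^2$ and $(r+1)^2$ are both orders of elliptic curves over $\F_{r^2}$ \cite[Theorem 4.1]{Wat69}. Hence $\sigma_B(q)\ge(r-1)^2/R^2$, and $q/\sigma_B(q)\le4R^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
The additive FFT gives $L_p(q)\ge q$. Let $B=p-1$, so that $[q]_B=1$. Every other $x\in\cN(q)$ satisfies $0<|1-x/q|\le3q^{-1/2}$. These fractions tend to $1$, so for $q$ large enough they avoid the finite set in (D2). Then $[x]_B<x^{2/3}$, and so $\sigma_B(q)\le(4q)^{2/3}$. Theorem~\ref{thm:main} now gives $L_B(q)=O_p(q^{1-1/(3c)})$. We may take $\delta=1/(4c)$.
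\end{proof}

\begin{remark}
The towers of Section~3 do change group at the subfield. Consider the first tower in Example~\ref{ex}. As in the proof of Theorem~\ref{thm:five}(2), we have $N_j=F_0$, so \eqref{eq:Dj} gives $D_j\le120(r-1)$. The length is $(r-1)^2$. Thus the Galois closure has genus at most one only up to about the square root of the length.
\end{remark}

\section{Conclusion}
We have characterized the finite fields that carry FFT towers of bounded radix and length proportional to $q$. Above length $(\sqrt q+1)^2/2$, the conditions of Li and Xing are completed by the smoothness of $\sqrt q-1$ and of $\sqrt q+1$. In a fixed odd characteristic $p$, lowering the radix below $p$ costs a power of $q$ in the length. Two questions remain open here. The first is the true size of $L_{p-1}(q)$, which lies between order $\sqrt q$ and $q^{1-\delta}$. The second is the structure of long towers when $p\le B$: their largest length is $q$ or $q+1$, but Theorem~\ref{thm:structure} does not describe them.

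\end{document}
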